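\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\wh}{\widehat}

\title{On the Recovery of Karhunen-Lo\`eve Eigenfunctions from Random Discrete Data with Spectral Gaps below the Sampling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karhunen-Lo\`eve expansion of a Gaussian random field can be computed from discrete samples by diagonalizing a tapered covariance estimate. The usual analysis requires the sampling error to be smaller than the spectral gap. We show that the eigenfunctions can be recovered far below this threshold if the samples are averaged with certain fixed complex weights. Each sample then counts $N$ times, where $N$ measures the spatial spread of the eigenfunctions near the eigenvalues of interest. For Whittle--Mat\'ern type fields with unknown rough coefficients and with correlation length proportional to the mesh size $h$, the required number of samples drops from $h^{-4}$ to $h^{d-4}$ in dimension $d\le3$, up to logarithms, and it is polylogarithmic for $d\ge4$. For $d\le 3$ we prove a minimax lower bound with the same exponent. We also give a three-dimensional example in which the new estimator succeeds while the ordinary tapering estimator returns a function orthogonal to the true one.
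\end{abstract}

\section{Introduction}\label{sec:intro}
Random coefficients in groundwater flow, climate modeling and materials science usually enter a computation through their Karhunen-Lo\`eve (KL) expansion. If the covariance is unknown, this expansion has to be inferred from discretized realizations. Griebel, Li and Rieger \cite{GLR} analyze such a procedure, and we adopt their setting.

Let $\mathcal V_h=\operatorname{span}\{\theta_1,\dots,\theta_Q\}\subset L^2(\dom)$ be a finite element space on $\dom\subset\R^d$. We consider the centered Gaussian field
\[
\kappa^{(h)}=\sum_{x=1}^Q X(x)\,\theta_x,\qquad X\sim\mathcal N(0,\Sigma),
\]
with KL eigenvalues $\lambda_1\ge\dots\ge\lambda_Q$ and orthonormal eigenfunctions $\phi_1,\dots,\phi_Q$. The data are $M$ independent copies $X_1,\dots,X_M$ of $X$.

\begin{assumption}\label{ass:mass}
The mass matrix $\boldsymbol M_h=((\theta_x,\theta_y)_{\dom})_{x,y}$ satisfies $\mu I\le\boldsymbol M_h\le I$ for a fixed $\mu>0$.
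\end{assumption}

This holds for orthonormal bases and, after scaling, for nodal bases on quasi-uniform meshes. In \cite{GLR} the matrix $\Sigma$ belongs to the bandable class
\begin{equation}\label{eq:class}
\mathcal F_\alpha:=\Big\{\Sigma\ge0:\ \|\Sigma\|\le C_{\mathcal F},\quad \max_x\sum_{y:|y-x|>r}|\Sigma_{xy}|\le C_{\mathcal F}\,r^{-\alpha}\ \text{ for } r=1,2,\dots\Big\}
\end{equation}
of Bickel and Levina \cite{BL}, and it is approximated by the tapering estimator of Cai, Zhang and Zhou \cite{CZZ}. The passage to eigenfunctions uses the Davis--Kahan theorem together with \cite[Assumption 4.1]{GLR}, which requires the spectral gap $\delta$ to exceed four times the operator norm of the sampling error. The resulting squared error of an eigenfunction is of order
\begin{equation}\label{eq:old}
\delta^{-2}\Big(M^{-\frac{2\alpha}{2\alpha+1}}+\frac{\log Q}{M}\Big).
\end{equation}

Tapering is most useful if the correlation length is small compared with the domain. In just this regime, however, the gaps are tiny. If the correlation length is a fixed multiple of $h$, the leading relative gaps are typically of order $h^2$, and \eqref{eq:old} says nothing unless $M\gg h^{-4}$. This cannot be repaired by a better operator norm estimate, since the known ones are minimax optimal for matrices \cite{CZZ} and for operators with small correlation length \cite{ACSW}. We therefore ask:
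\begin{quote}
\emph{Is the spectral gap assumption necessary? How many samples are needed to recover the leading KL eigenfunctions of a field with short correlation length?}
\end{quote}

To answer this, we keep the taper and the eigenvalue problem of \cite{GLR}, but replace the weights $1/M$ in the sample covariance by complex numbers which depend only on $M$. Our central result is Theorem \ref{thm:main}. For a simple eigenvalue $\lambda_\ell$ with eigenprojector $\Pi$, and a taper $T$ with at most $\tau$ nonzero entries per row, it gives
\begin{equation}\label{eq:intro}
\E\|\wh\Pi-\Pi\|_F^2\lesssim\frac1{\delta^2}\Big(\frac{\tau\lambda_1^2}{MN}+\|T\circ\Sigma-\Sigma\|^2\Big),
\qquad
\frac1N=\max_x\sum_{j=1}^Q\frac{\delta^2\,(\theta_x,\phi_j)_{\dom}^2}{\max\{\delta,|\lambda_j-\lambda_\ell|\}^2},
\end{equation}
as soon as this bound is below $c/\log Q$. The number $N$ is at least one, and it can be of order $Q$. The theorem holds for every covariance matrix. It also covers eigenvalues, clusters of eigenvalues and the truncated covariance kernel. On $\mathcal F_\alpha$ it improves \eqref{eq:old} to $\delta^{-2}(MN)^{-2\alpha/(2\alpha+1)}$, see Theorem \ref{thm:band}.

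Our second main result, Theorem \ref{thm:matern}, concerns Whittle--Mat\'ern type fields with unknown and merely bounded coefficients. For $d\le3$ it identifies the minimax squared error of the leading eigenfunction, up to logarithms, as
\[
\min\Big\{1,\ \frac{h^{d-4}}{M}\Big\}.
\]
For fields of finite range and $M\ge Ch^{d-4}\log(1/h)$ the upper and lower bounds agree up to constants. Thus the problem becomes easier as $d$ grows. In three dimensions about $h^{-1}$ samples suffice, although the sampling noise is then of order $h^{1/2}$ and the gap is of order $h^2$. Proposition \ref{prop:fail} shows that \eqref{eq:intro} is false for the ordinary tapering estimator.

Several ideas used here have precedents. The cancellation of bias by imaginary noise is due to Stefanski \cite{Stef}. Our weights come from the zeros of the truncated exponential series, whose study goes back to Szeg\H o \cite{Sz}, and we claim no novelty for their elementary properties. The closest results on small gaps are those of Chen, Cheng and Fan \cite{CCF} and of Cheng, Wei and Chen \cite{CWC}. They show by a Neumann series that the eigendecomposition of a non-symmetric data matrix has little bias, and \cite{CWC} thereby resolves gaps below the noise level. For recent work on heterogeneous noise see \cite{BCLQ,LWW}. The results of \cite{CCF,CWC} need noise with independent entries and a low-rank signal whose nonzero eigenvalues exceed the norm of the noise. Here the covariance has full rank, and the number of eigenvalues within the noise level of $\lambda_1$ may grow polynomially in $1/h$. Finally, there is a refined theory for the untapered sample covariance, e.g. \cite{KL}, but that estimator needs $M\gtrsim h^{-4}$, see \eqref{eq:pca}. To our knowledge, the bound \eqref{eq:intro} and the sample complexity $h^{d-4}$ are new.

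Section \ref{sec:prelim} collects the standard facts that we use. Section \ref{sec:kl} defines $N$ and estimates it for fields with short correlation length. In Section \ref{sec:cov} we construct the estimator and prove a moment inequality for it, from which Section \ref{sec:error} derives the error bound. Section \ref{sec:disc} contains the applications, the lower bounds and the counterexample, and Section \ref{sec:concl} lists what remains open.

\section{Notation and basic facts}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $e_x$ for the unit vectors. The constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mu$ and, where a class of fields is considered, on its fixed parameters.

\emph{Wick's formula} \cite{Janson}. Let $U_1,U_1',\dots,U_k,U_k'$ be centered and jointly Gaussian. Then $\E\prod_iU_iU_i'$ is the sum, over all perfect matchings of these $2k$ variables, of the product of the covariances of the matched pairs. For $\E\prod_i(U_iU_i'-\E U_iU_i')$ the sum runs only over the matchings in which no $U_i$ is paired with $U_i'$.

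\emph{Two-point bound.} Let the spectra of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$. The Kullback--Leibler divergence between $\mathcal N(0,\Sigma)^{\otimes M}$ and $\mathcal N(0,\Sigma')^{\otimes M}$ is then $\lesssim M\|\Sigma-\Sigma'\|_F^2$. By \cite[Theorem 2.2]{Tsy}, every estimator $\wh\vartheta$ of a parameter $\vartheta$ with values in a metric space satisfies
\begin{equation}\label{eq:lecam}
\max_{\Sigma''\in\{\Sigma,\Sigma'\}}\E_{\Sigma''}\operatorname{dist}(\wh\vartheta,\vartheta(\Sigma''))^2\gtrsim\operatorname{dist}(\vartheta(\Sigma),\vartheta(\Sigma'))^2
\quad\text{if}\quad M\|\Sigma-\Sigma'\|_F^2\lesssim1 .
\end{equation}

\emph{Heat kernel bound.} Let $H$ be the matrix of the form $\sum_{\{x,y\}}a_{xy}(u_x-u_y)^2+\sum_xV_xu_x^2$ on the functions supported in a finite subset of $\mathbb Z^d$. Here $\{x,y\}$ runs over nearest neighbors, $a_{xy}\ge a_0>0$ and $V_x\ge0$. The Nash inequality on $\mathbb Z^d$ and \cite[Theorem 2.1]{CKS} give
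\begin{equation}\label{eq:nash}
(e^{-tH})_{xx}\le C(d,a_0)(1+t)^{-d/2},\qquad t\ge0 .
\end{equation}

\emph{Matrix Rademacher series} \cite[Theorem 4.1.1]{Tropp}. For real symmetric $Q\times Q$ matrices $D_i$ and independent random signs $\sigma_i$,
\begin{equation}\label{eq:rad}
\E\Big\|\sum_i\sigma_iD_i\Big\|\le\sqrt{2\log(2Q)}\,\Big\|\sum_iD_i^2\Big\|^{1/2}.
\end{equation}

\section{Karhunen-Lo\`eve expansion: Discrete level}\label{sec:kl}
Let $B:=\boldsymbol M_h^{1/2}$. We identify $\mathcal V_h$ with $\R^Q$ by the isometry $\sum_xv_x\theta_x\mapsto Bv$. Then $\theta_x$ becomes $Be_x$, and the covariance operator becomes
\[
S:=B\Sigma B=\sum_{j=1}^Q\lambda_j\phi_j\phi_j^T,\qquad\text{with}\quad\lambda_1\le\|\Sigma\|\le\lambda_1/\mu .
\]
The Frobenius norm of a matrix equals the $L^2(\dom\times\dom)$ norm of the associated kernel.

Fix a proper subset $J=\{p,\dots,q\}$ of $\{1,\dots,Q\}$. We want to recover
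\[
\Pi:=\sum_{j\in J}\phi_j\phi_j^T\qquad\text{and}\qquad R_J:=S\Pi .
\]
For $J=\{1,\dots,L\}$, the latter is the truncated kernel $R^{(L;h)}$ of \cite{GLR}. With $\lambda_0=\infty$ and $\lambda_{Q+1}=-\infty$, we assume that
\[
\delta:=\min\{\lambda_{p-1}-\lambda_p,\ \lambda_q-\lambda_{q+1}\}>0 .
\]
Multiple eigenvalues within $J$ are allowed. We define
\begin{equation}\label{eq:N}
\Lambda:=2+\frac{\lambda_p-\lambda_q}{\delta},\qquad
g_j:=\max\{\delta,\operatorname{dist}(\lambda_j,[\lambda_q,\lambda_p])\},\qquad
\frac1N:=\max_x\sum_{j=1}^Q\frac{\delta^2}{g_j^2}(\theta_x,\phi_j)_{\dom}^2 .
\end{equation}
Thus $N$ is large if no basis function has much overlap with the eigenfunctions whose eigenvalues are near the cluster. We have $\delta\le g_j\le\lambda_1$, $\mu\le\sum_j(\theta_x,\phi_j)_{\dom}^2\le1$ and $\sum_x(\theta_x,\phi_p)_{\dom}^2\ge\mu$. Consequently
\begin{equation}\label{eq:Nrange}
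1\le N\le Q/\mu\qquad\text{and}\qquad N\delta^2\le\lambda_1^2/\mu .
\end{equation}

\subsection{Fields with short correlation length}
Let $\dom=(0,1)^d$, and let $h=1/(n+1)$ be sufficiently small. We index the basis by the $Q=n^d$ points of $h\mathbb Z^d\cap\dom$, and take for $\theta_x$ the normalized indicator function of the cube of side $h$ centered at $x$. Hence $B=I$. Fix $A\ge1$. We consider the discrete elliptic operators given by
\[
u^T\mathcal Lu=h^{-2}\sum_{\{x,y\}}a_{xy}(u_x-u_y)^2+\sum_xV_xu_x^2,\qquad A^{-1}\le a_{xy}\le A,\quad 0\le V_x\le A,
\]
where the first sum runs over neighboring grid points and $u=0$ on $\partial\dom$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $\mathcal L$, and put $\nu_0=-\infty$.

Fix a function $f$ which is real analytic in a neighborhood of $[0,(4d+1)A]$ and satisfies $f>0$ and $f'<0$ on this interval. For fixed $J$ we set
\[
\mathcal W_J:=\big\{\Sigma=f(h^2\mathcal L):\ \min\{\nu_p-\nu_{p-1},\,\nu_{q+1}-\nu_q\}\ge A^{-1}\big\}.
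\]
The choice $f(t)=(1+k^2t)^{-s}$ yields discretized nonstationary Whittle--Mat\'ern fields \cite{LRL} with correlation length $kh$. A polynomial $f$ yields fields of finite range. The normalization of $\Sigma$ has no effect on the eigenfunctions. Let
\[
m_d(h):=\begin{cases}h^{d-4},&d\le3,\\ \log(1/h),&d=4,\\ 1,&d\ge5.\end{cases}
\]

\begin{lemma}\label{lem:N}
For $\Sigma\in\mathcal W_J$ we have $\lambda_1\asymp1$, $\delta\asymp h^2$, $\Lambda\asymp1$ and $(N\delta^2)^{-1}\lesssim m_d(h)$. In particular, $N\asymp Q$ for $d\le3$.
\end{lemma}
\begin{proof}
Since $\lambda_j=f(h^2\nu_j)$, we have $|\lambda_i-\lambda_j|\asymp h^2|\nu_i-\nu_j|$. Comparison with the discrete Laplacian gives $\nu_{q+1}\lesssim1$. This proves the first three claims and shows that $g_j\gtrsim h^2(1+\nu_j)$. With $H=h^2\mathcal L$ and \eqref{eq:nash}, we obtain
\begin{equation}\label{eq:green}
\frac1{N\delta^2}\lesssim\max_x\big((h^2+H)^{-2}\big)_{xx}\lesssim\int_0^\infty t\,e^{-h^2t}(1+t)^{-d/2}\,\mathrm dt\lesssim m_d(h).
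\end{equation}
The last claim follows from this and \eqref{eq:Nrange}.
\end{proof}

\section{Approximation of the covariance matrix}\label{sec:cov}
\subsection{Tapering with complex weights}
Define $w_1,\dots,w_M\in\C$ by the factorization
\begin{equation}\label{eq:w}
\sum_{k=0}^M\frac{z^k}{k!}=\prod_{m=1}^M(1+w_mz).
\end{equation}

\begin{lemma}\label{lem:w}
We have $\sum_mw_m=1$, $\sum_mw_m^k=0$ for $2\le k\le M$, and $|w_m|\le4/M$.
\end{lemma}
\begin{proof}
Near $z=0$ the logarithm of the left side of \eqref{eq:w} is $z+O(z^{M+1})$, and that of the right side is $-\sum_{k\ge1}k^{-1}(-z)^k\sum_mw_m^k$. This gives the power sums. For $|z|\le M/4$ the left side differs from $e^z$ by at most $4^{-M}e^M<e^{-M/4}\le|e^z|$, because $e^{5/4}<4$. Hence none of its zeros $-1/w_m$ lies in this disc.
\end{proof}

A \emph{taper} is a real symmetric matrix $T$ with $|T_{xy}|\le1$ and at most $\tau$ nonzero entries per row, where $\tau\ge1$. We write $x\sim y$ if $T_{xy}\ne0$. Our estimator is
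\begin{equation}\label{eq:est}
\wh\Sigma:=T\circ\sum_{m=1}^Mw_mX_mX_m^T,\qquad \wh S:=B\wh\Sigma B .
\end{equation}
The matrix $\wh S$ is complex symmetric, but in general not Hermitian. We order its eigenvalues $\wh\lambda_1,\dots,\wh\lambda_Q$ by non-increasing real part. Let $\wh\Pi$ be the orthogonal projector onto the $|J|$-dimensional invariant subspace belonging to $\wh\lambda_p,\dots,\wh\lambda_q$, with ties resolved by any measurable rule, and let $\wh R_J:=\wh S\wh\Pi$. Passing to real parts afterwards can only decrease the errors below.

\subsection{Moment bounds for polynomials in the sampling error}
Since $\sum_mw_m=1$, the sampling error is
\[
E:=\wh\Sigma-T\circ\Sigma=T\circ\sum_{m=1}^Mw_m(X_mX_m^T-\Sigma).
\]
The next result bounds a polynomial in $E$ by the Euclidean norm of its coefficients, independently of $Q$. For equal weights no such bound holds, as the polynomial $\sum_xE_{xx}^2$ shows.

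\begin{proposition}\label{prop:mom}
Let $k\ge1$ and $k\tau\le M$. For complex coefficients $\gamma$, let
\[
P(E):=\sum_{x_1\sim y_1,\dots,x_k\sim y_k}\gamma(x_1,y_1,\dots,x_k,y_k)\,E_{x_1y_1}\cdots E_{x_ky_k}.
\]
Then $\E|P(E)|^2\le\big(144\,k\|\Sigma\|^2/M\big)^k\,\|\gamma\|^2$.
\end{proposition}
\begin{proof}
We absorb the entries of $T$ into $\gamma$, which does not increase $\|\gamma\|$. In the expansion of $P(E)\overline{P(E)}$, every term is a product of $k$ \emph{left} factors of the form $w_m(X_m(x)X_m(y)-\Sigma_{xy})$ and $k$ \emph{right} factors of the same form with $\overline w_m$. Each factor has two slots, which carry the indices $x$ and $y$. By Wick's formula, $\E|P(E)|^2$ is a sum over the perfect matchings $\mathcal P$ of the $4k$ slots that never join the two slots of one factor. Such a matching arranges the $2k$ factors into $l=l(\mathcal P)$ cycles of length at least two. Its contribution is the product of a sum over the sample indices and a sum over the basis indices.

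\emph{Sample indices.} Different samples are independent, so $m$ is constant along each cycle. A cycle with $i$ left and $j$ right factors thus contributes $\sum_mw_m^i\overline w_m^{\,j}$. By Lemma \ref{lem:w} and $k\le M$, this vanishes if $i=0$ or $j=0$. We may therefore assume that every cycle contains factors of both kinds. The sum over the sample indices has modulus at most $(4/M)^{2k}M^l$.

\emph{Basis indices.} Delete the pairs of $\mathcal P$ that join a left slot to a right slot. No cycle survives, so the left factors now form $r$ paths, where an isolated factor counts as a path. Each path has two free slots. Hence $2r$ pairs were deleted, the right factors also form $r$ paths, and $l\le r\le k$.

Let $\gamma'$ be the function of the $2r$ free left indices which arises from $\gamma$ if we multiply by the $k-r$ covariances of the remaining left pairs and sum over their indices. Consider a path with $j\ge2$ factors. As $\sim$ is symmetric, we may label its slots consecutively by $x_1,y_1,\dots,x_j,y_j$. For fixed free indices $x_1$ and $y_j$ we have
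\[
\sum_{y_1,x_2,\dots,y_{j-1},x_j}\ \prod_{i=1}^{j}\mathbf 1_{x_i\sim y_i}\prod_{i=1}^{j-1}\Sigma_{y_ix_{i+1}}^2\le(\tau\|\Sigma\|^2)^{j-1},
\]
since $\sum_x\Sigma_{yx}^2\le\|\Sigma\|^2$ and each $x_i$ admits at most $\tau$ values of $y_i$. We apply the Cauchy--Schwarz inequality to the sum defining $\gamma'$ and then sum over the free indices. This yields
\[
\|\gamma'\|^2\le(\tau\|\Sigma\|^2)^{k-r}\|\gamma\|^2 .
\]
The same bound holds for the corresponding function $\gamma''$ on the right. The deleted pairs couple $\gamma'$ and $\gamma''$ through $\Sigma^{\otimes2r}$, up to a permutation of the indices. So the sum over the basis indices has modulus at most
\[
\|\Sigma\|^{2r}\|\gamma'\|\,\|\gamma''\|\le\|\Sigma\|^{2k}\tau^{k-l}\|\gamma\|^2 .
\]

\emph{Summation over the matchings.} Using $\tau/M\le1/k$ and $l\le k$, we arrive at
\[
\E|P(E)|^2\le\Big(\frac{16\|\Sigma\|^2}{M}\Big)^k\|\gamma\|^2\sum_{\mathcal P}k^{\,l(\mathcal P)-k}.
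\]
We extend the sum to all perfect matchings, and count a factor matched with itself as a cycle. Wick's formula for a standard Gaussian vector $\xi\in\R^k$ gives
\[
\sum_{\mathcal P}k^{\,l(\mathcal P)}=\E\|\xi\|^{4k}=\prod_{i=0}^{2k-1}(k+2i)\le(3k)^{2k},
\]
where the last step is the inequality between the geometric and the arithmetic mean. The assertion follows.
\end{proof}

\begin{corollary}\label{cor:pow}
Let $Z:=BEB$. For deterministic $G\in\C^{Q\times Q}$ and $v\in\C^Q$, and for $k\tau\le M$,
\[
\E\|(GZ)^kv\|^2\le\Big(\frac{144\,k\tau\|\Sigma\|^2\,b(G)}{M}\Big)^k\|v\|^2,\qquad b(G):=\max_x\|GBe_x\|^2 .
\]
\end{corollary}
\begin{proof}
We have $GZ=\sum_{x\sim y}E_{xy}D_{xy}$ with $D_{xy}:=GBe_xe_y^TB$. For every $u\in\C^Q$,
\[
\sum_{x\sim y}\|D_{xy}u\|^2\le\tau\,b(G)\|Bu\|^2\le\tau\,b(G)\|u\|^2 .
\]
By iteration, the coefficients $D_{x_1y_1}\cdots D_{x_ky_k}v$ of $(GZ)^kv$ have squared norms that sum to at most $(\tau b(G))^k\|v\|^2$. Now apply Proposition \ref{prop:mom} to each component.
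\end{proof}

\section{Error analysis for eigenspace reconstruction}\label{sec:error}
We measure the variance and the tapering bias by
\[
\eta:=\frac{\tau\lambda_1^2}{MN\delta^2}\qquad\text{and}\qquad\beta:=\frac{\|T\circ\Sigma-\Sigma\|}{\delta}.
\]
The spectral gap assumption of \cite{GLR} serves to make the product of $Z$ with a resolvent small in norm. In our regime this product can be very large. We show instead that a high power of it is small.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:mass} hold. There is $c>0$, depending only on $\mu$, such that the conditions $\beta\le1/8$ and $\eta\log(Q\Lambda)\le c$ imply
\begin{equation}\label{eq:main1}
\E\|\wh\Pi-\Pi\|_F^2+\E\min\Big\{1,\frac{\|\wh R_J-R_J\|_F^2}{\lambda_1^2}\Big\}\lesssim|J|\,(\eta+\beta^2)\log^2\Lambda .
\end{equation}
If $J=\{\ell\}$, then $\Lambda=2$, and in addition
\begin{equation}\label{eq:main2}
\E\min\Big\{1,\frac{|\wh\lambda_\ell-\lambda_\ell|^2}{\delta^2}\Big\}\lesssim\eta+\beta^2 .
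\end{equation}
\end{theorem}
\begin{proof}
The proof has four steps.

\emph{Step 1: Resolvent bounds.} Let $\Gamma$ be the boundary of the rectangle
\[
\lambda_q-\delta/2\le\operatorname{Re}z\le\lambda_p+\delta/2,\qquad|\operatorname{Im}z|\le\delta/2 .
\]
Let $\mathcal C$ be the union of $\Gamma$ and the two lines through its vertical sides, and let $U$ be the open $\delta/4$-neighborhood of $\mathcal C$. Every $\lambda_j$ has distance at least $g_j/2$ from $\mathcal C$, so $|z-\lambda_j|\ge g_j/4$ for $z\in U$.

Put $S_0:=B(T\circ\Sigma)B$. Then $\wh S=S_0+Z$ and $\|S_0-S\|\le\beta\delta$. For $z\in U$ we have $\|(z-S)^{-1}(S_0-S)\|\le4\beta\le1/2$, and therefore
\[
G(z):=(z-S_0)^{-1}=F(z)(z-S)^{-1}\quad\text{with}\quad\|F(z)-I\|\le8\beta,\quad\|F(z)\|\le2 .
\]
By \eqref{eq:N}, and since $S_0$ is real symmetric,
\[
b(G(z))\le\min\{b_0,|\operatorname{Im}z|^{-2}\},\qquad b_0:=\frac{64}{N\delta^2}.
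\]
Let $C_1:=144\cdot64/\mu^2$ and $K:=\lceil\log(Q\Lambda/\eta)\rceil$. If $c$ is small enough, then $C_1K\eta\le1/8$. As $\tau/M\le\eta/\mu$ by \eqref{eq:Nrange}, we also have $K\tau\le M$. Corollary \ref{cor:pow} now gives, for $z\in U$, $1\le k\le K$ and deterministic $v$,
\begin{equation}\label{eq:pow}
\E\|(G(z)Z)^kv\|^2\le(C_1k\eta)^k\min\{1,b_0^{-1}|\operatorname{Im}z|^{-2}\}\,\|v\|^2 .
\end{equation}

\emph{Step 2: Location of the eigenvalues.} The entries of $(G(z)Z)^K$ are holomorphic in $U$, so $\|(G(z)Z)^K\|_F^2$ is subharmonic. We use the mean value inequality on discs of radius $\delta/4$, and \eqref{eq:pow} with $v=e_1,\dots,e_Q$. With integration over area,
\[
\E\sup_{z\in\mathcal C}\|(G(z)Z)^K\|_F^2\le\frac{16\,Q\,8^{-K}}{\pi\delta^2}\int_U\min\{1,b_0^{-1}|\operatorname{Im}z|^{-2}\}\lesssim Q(\sqrt N+\Lambda)\,8^{-K}\lesssim\eta .
\]
Indeed, the two vertical strips contribute $O(\delta b_0^{-1/2})$ to the integral, and the rest of $U$ has area $O(\Lambda\delta^2)$. The last step uses $N\le Q/\mu$ and $8^{-K}\le(\eta/(Q\Lambda))^2$. Hence the event
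\[
\Omega_0:=\Big\{\sup_{z\in\mathcal C}\|(G(z)Z)^K\|\le\tfrac12\Big\}
\]
satisfies $\mathbb P(\Omega_0^c)\lesssim\eta$.

On $\Omega_0$ the spectral radius of $G(z)Z$ is less than one for all $z\in\mathcal C$. Thus no matrix $S_0+tZ$ with $0\le t\le1$ has an eigenvalue on $\mathcal C$. By Weyl's inequality, neither does any matrix $S+t(S_0-S)$. By continuity of the eigenvalues, $\wh S$ has $p-1$ eigenvalues to the right of both lines, $Q-q$ to the left of both, and $|J|$ inside $\Gamma$. The latter are therefore $\wh\lambda_p,\dots,\wh\lambda_q$, and the Riesz projector
\[
P_\Gamma:=\frac1{2\pi i}\oint_\Gamma(z-\wh S)^{-1}\,\mathrm dz
\]
has the same range as $\wh\Pi$.

\emph{Step 3: The eigenspace.} On $\Omega_0$ we have, for $z\in\Gamma$ and $j\in J$,
\begin{equation}\label{eq:res}
(z-\wh S)^{-1}\phi_j=\frac{(I-GZ)^{-1}F\phi_j}{z-\lambda_j}=\frac{\phi_j+r_j(z)}{z-\lambda_j},
\end{equation}
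where $G=G(z)$, $F=F(z)$ and
\[
r_j(z)=(F-I)\phi_j+\big(I-(GZ)^K\big)^{-1}\sum_{k=1}^K(GZ)^kF\phi_j .
\]
The inverse has norm at most $2$, and $F\phi_j$ is deterministic. Thus \eqref{eq:pow} implies
\[
\big(\E\,\mathbf 1_{\Omega_0}\|r_j(z)\|^2\big)^{1/2}\le8\beta+4\sum_{k=1}^K(C_1k\eta)^{1/2}\,8^{-(k-1)/2}\lesssim\beta+\sqrt\eta .
\]
Define
\[
Y^2:=\sum_{j\in J}\Big(\frac1{2\pi}\int_\Gamma\frac{\|r_j(z)\|}{|z-\lambda_j|}\,|\mathrm dz|\Big)^2 .
\]
Since $\int_\Gamma|z-\lambda_j|^{-1}|\mathrm dz|\lesssim\log\Lambda$, Minkowski's inequality gives
\begin{equation}\label{eq:Y}
\E\,\mathbf 1_{\Omega_0}Y^2\lesssim|J|\,(\eta+\beta^2)\log^2\Lambda .
\end{equation}
Let $\Phi$ be the matrix with columns $\phi_j$, $j\in J$, and let $\Psi:=P_\Gamma\Phi$. We integrate \eqref{eq:res} over $\Gamma$ against $1$ and against $z-\lambda_q$. As $|z-\lambda_q|\le\Lambda\delta$ on $\Gamma$, we get
\begin{equation}\label{eq:Psi}
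\|\Psi-\Phi\|_F\le Y,\qquad\|(\wh S-\lambda_q)\Psi-(S-\lambda_q)\Phi\|_F\le\Lambda\delta\,Y .
\end{equation}
The projectors $\wh\Pi$ and $\Pi$ have equal rank, and $\wh\Pi\Psi=\Psi$. Hence, on $\Omega_0$,
\[
\|\wh\Pi-\Pi\|_F^2=2\|(I-\wh\Pi)\Phi\|_F^2\le2Y^2 .
\]
On $\Omega_0^c$ the left side is at most $2|J|$. Together with \eqref{eq:Y}, this bounds the first term in \eqref{eq:main1}.

\emph{Step 4: The kernel and the eigenvalue.} Suppose that $\Omega_0$ occurs and that $Y\le1/2$. Then $\Psi$ has full column rank, and its pseudoinverse satisfies $\|\Psi^+\|\le2$ and $\wh\Pi=\Psi\Psi^+$. The identity
\[
\Psi^+-\Phi^T=\Phi^T(\Phi-\Psi)\Psi^++\Phi^T(\wh\Pi-\Pi)
\]
shows that $\|\Psi^+-\Phi^T\|_F\le4Y$. With \eqref{eq:Psi} and $\|(S-\lambda_q)\Phi\|\le\Lambda\delta$, we conclude that
\[
\|(\wh S-\lambda_q)\wh\Pi-(S-\lambda_q)\Pi\|_F\le6\Lambda\delta\,Y .
\]
For $J=\{\ell\}$ the left side equals $|\wh\lambda_\ell-\lambda_\ell|$. In general $\Lambda\delta\le3\lambda_1$, and adding $\lambda_q(\wh\Pi-\Pi)$ gives $\|\wh R_J-R_J\|_F\le20\lambda_1Y$. If $Y>1/2$, the two truncated losses are at most $4Y^2$, and on $\Omega_0^c$ they are at most one. Now \eqref{eq:Y} and $\mathbb P(\Omega_0^c)\lesssim\eta$ complete the proof.
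\end{proof}

\section{Discussion}\label{sec:disc}
We now choose the taper for our two classes of fields, examine the sharpness of the resulting bounds, and compare with equal weights.

\subsection{Bandable covariance matrices}
Let $J=\{\ell\}$, $\delta_0>0$ and $N_0\ge1$, and assume $C_{\mathcal F}\ge2$ in \eqref{eq:class}. Denote by $\mathcal F_\alpha(\delta_0,N_0)$ the set of all $\Sigma\in\mathcal F_\alpha$ with $\delta\ge\delta_0$ and $N\ge N_0$. The choice $N_0=1$ imposes no restriction on $N$. Put
\[
r:=\big\lfloor(MN_0)^{\frac1{2\alpha+1}}\big\rfloor\qquad\text{and}\qquad\rho:=\delta_0^{-2}(MN_0)^{-\frac{2\alpha}{2\alpha+1}} .
\]
We use the taper $T_{xy}=\min\{1,(2-|x-y|/r)_+\}$. It is that of \cite{CZZ,GLR}, widened by a factor of order $N_0^{1/(2\alpha+1)}$.

\begin{theorem}\label{thm:band}
The following holds with constants depending only on $\mu$, $\alpha$ and $C_{\mathcal F}$.
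\begin{enumerate}
\item[(i)] If $\rho\log Q\le c$, then $\E\|\wh\Pi-\Pi\|_F^2\lesssim\rho$ for all $\Sigma\in\mathcal F_\alpha(\delta_0,N_0)$.
\item[(ii)] Let the basis be orthonormal, and let $\ell=1$, $Q\ge8N_0$, $\delta_0\le(16N_0)^{-2}$ and $M\le N_0^{2\alpha}$. Then every estimator of $\Pi$ has mean squared error $\gtrsim\min\{1,\rho\}$ for some $\Sigma\in\mathcal F_\alpha(\delta_0,N_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $\tau=4r$, and the row sum bound gives $\|T\circ\Sigma-\Sigma\|\le C_{\mathcal F}r^{-\alpha}$. Hence $\eta+\beta^2\lesssim\rho$, and (i) follows from Theorem \ref{thm:main}.

For (ii), note that $r\le N_0$, and choose a multiple $n$ of $r$ in $[3N_0,4N_0]$. Then $\delta_0\le1/(16n^2)$. Let $H$ be the graph Laplacian of a path with $n$ vertices. Its eigenvalues are $4\sin^2(\pi k/2n)\ge4k^2/n^2$ for $0\le k<n$, and the entries of its normalized eigenvectors are bounded by $\sqrt{2/n}$. Let $P_r$ be the orthogonal projector which averages over consecutive blocks of length $r$. With $t:=\min\{\delta_0,(2r)^{-\alpha}\}$, define
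\[
\Sigma_\pm:=\Big(I-\frac H8\Big)\otimes I_2+\delta_0\,I\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}\pm t\,P_r\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
We number the two coordinates of each vertex consecutively, and extend $\Sigma_\pm$ by $\frac12I$ on the remaining $Q-2n$ coordinates. The spectra lie in $[1/4,2]$. The off-diagonal part of the first term has bandwidth $2$ and absolute row sums at most $1/4$. The last term has bandwidth less than $2r$ and absolute row sums $t$. Thus $\Sigma_\pm\in\mathcal F_\alpha$.

The space $\mathbf 1\otimes\R^2$ is invariant, with eigenvalues $1+\omega$ and $1-\omega$, where $\omega:=(\delta_0^2+t^2)^{1/2}$. On its complement in $\R^{2n}$ we have $\frac18H\otimes I_2\ge1/(2n^2)$, and $1+\omega-\Sigma_\pm$ differs from this operator by at most $4\delta_0\le1/(4n^2)$ in norm. It follows that $\lambda_1=1+\omega$ and $\delta=2\omega\in[2\delta_0,3\delta_0]$. It also follows that $\|(\lambda_1-\Sigma_\pm)^{-1}u\|\le2\|(\frac18H\otimes I_2)^{-1}u\|$ on the complement. So for $x\le2n$ the sum in \eqref{eq:N} is at most
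\[
\frac1n+9\delta_0^2\cdot4\cdot\frac2n\sum_{k\ge1}\Big(\frac{2n^2}{k^2}\Big)^2\le\frac3n ,
\]
and for $x>2n$ it is at most $4\delta^2\le3/n$. Hence $\Sigma_\pm\in\mathcal F_\alpha(\delta_0,N_0)$.

The two leading eigenvectors enclose the angle $\arctan(t/\delta_0)$. Therefore
\[
\|\Pi_+-\Pi_-\|_F^2=2t^2/\omega^2\ge t^2/\delta_0^2\gtrsim\min\{1,\rho\}.
\]
Since $M\|\Sigma_+-\Sigma_-\|_F^2=8Mt^2n/r\lesssim1$, the bound \eqref{eq:lecam} proves (ii).
\end{proof}

For every $\alpha>2$ the ranges in (i) and (ii) overlap. An example is $Q\asymp N_0$, $\delta_0\asymp N_0^{-2}$ and $M\asymp N_0^{2\alpha}$ with $N_0$ large. On the overlap, $\rho$ is the minimax rate.

\subsection{Sample complexity for short correlation length}
For $\mathcal W_J$ we take $T_{xy}=1$ if the grid points $x$ and $y$ are at most $r$ steps apart, and $T_{xy}=0$ otherwise. If $f$ is a polynomial, we choose $r=\deg f$, so that $\tau\asymp1$. Otherwise we choose $r=\lceil C\log(M/h)\rceil$ with $C$ large, so that $\tau\asymp\log^d(M/h)$.

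\begin{theorem}\label{thm:matern}
The following holds with constants depending only on $d$, $A$, $f$ and $J$.
\begin{enumerate}
\item[(i)] If $M\ge C\tau\,m_d(h)\log(1/h)$, then for all $\Sigma\in\mathcal W_J$ the risks
\[
\E\|\wh\Pi-\Pi\|_F^2,\qquad\E\min\{1,\|\wh R_J-R_J\|_F^2\},\qquad\E\min\{1,h^{-4}|\wh\lambda_\ell-\lambda_\ell|^2\}
\]
are $\lesssim\tau\,m_d(h)/M$. The third refers to the case $J=\{\ell\}$.
\item[(ii)] Let $J=\{1\}$. For all $M$ and arbitrary estimators, the supremum of each of these risks over $\mathcal W_J$ is $\gtrsim\min\{1,h^{d-4}/M\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
A polynomial of degree $k$ in $\mathcal L$ has no entries between points that are more than $k$ steps apart. Thus $\beta=0$ if $f$ is a polynomial. In general, the analytic function $f$ is approximated on $[0,(4d+1)A]$ by polynomials of degree $k$ with uniform error $\lesssim e^{-ck}$. The entries of $\Sigma$ therefore decay exponentially in the number of steps, and the row sum bound gives $\|T\circ\Sigma-\Sigma\|\lesssim e^{-cr}$ with a smaller $c$. Our choice of $r$ ensures $\beta^2\le1/M$. Lemma \ref{lem:N} gives $\eta\lesssim\tau m_d(h)/M$, and Theorem \ref{thm:main} proves (i).

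For (ii), let $\mathcal L_t$ have the coefficients $a\equiv1$ and $V=tW$, where $0\le t\le1$ and $W_x:=(2+\cos\pi x_1)/3\in[1/3,1]$. Write $\nu_j(t)$ for its eigenvalues and $\varphi_t$ for its first normalized eigenvector, with $\varphi_t^T\varphi_0\ge0$. The vector $\varphi_0$ is proportional to $\prod_i\sin\pi x_i$. The vector $\psi:=2\cos(\pi x_1)\varphi_0$ is a normalized eigenvector for $\nu_2(0)$, and $\psi^TW\varphi_0=1/6$. The difference $\nu_2(0)-\nu_1(0)$ tends to $3\pi^2$, so it lies in $[2,30]$ for small $h$. Hence $\Sigma_t:=f(h^2\mathcal L_t)\in\mathcal W_J$.

Testing the eigenvalue equation for $\varphi_t$ with $\psi$ gives
\[
(\nu_1(t)-\nu_2(0))\,\psi^T\varphi_t=t\,\psi^TW\varphi_t .
\]
For $s:=\|\varphi_t-\varphi_0\|$ this implies $30s\ge t(1/6-s)$, and thus $\|\Pi_t-\Pi_0\|_F\ge s\gtrsim t$. Moreover $\nu_1(t)-\nu_1(0)\ge t/3$, so the leading eigenvalues $\lambda,\lambda'$ of $\Sigma_0,\Sigma_t$ satisfy $|\lambda-\lambda'|\gtrsim h^2t$. Finally,
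\[
\|\lambda\Pi_0-\lambda'\Pi_t\|_F^2=(\lambda-\lambda')^2+\lambda\lambda'\|\Pi_0-\Pi_t\|_F^2\gtrsim t^2 .
\]
For symmetric matrices we have $\|f(H)-f(H')\|_F\le\max|f'|\,\|H-H'\|_F$, as one sees by taking matrix elements between the two eigenbases. Therefore $\|\Sigma_t-\Sigma_0\|_F^2\lesssim t^2h^{4-d}$. We choose $t^2=\min\{1,h^{d-4}/M\}$ and apply \eqref{eq:lecam}, noting that a metric truncated at one is again a metric.
\end{proof}

Consequently, for $d\le3$ and small $\varepsilon$, the number of samples needed to recover the leading eigenfunction with accuracy $\varepsilon$ is $h^{d-4}\varepsilon^{-2}$, up to logarithmic factors.

\subsection{Comparison with equal weights}
First let $\bar\phi$ be the leading eigenvector of the untapered sample covariance, and let $\Sigma\in\mathcal W_{\{1\}}$. If $O$ is the reflection that exchanges $\phi_1$ and $\phi_2$, then $\|O\Sigma O-\Sigma\|_F\lesssim h^2$. By Pinsker's inequality and orthogonal equivariance,
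\[
\E_\Sigma(\bar\phi^T\phi_1)^2\le\E_{O\Sigma O}(\bar\phi^T\phi_1)^2+C\sqrt M h^2=\E_\Sigma(\bar\phi^T\phi_2)^2+C\sqrt Mh^2 .
\]
The two squared overlaps sum to at most one, so
\begin{equation}\label{eq:pca}
\E_\Sigma(\bar\phi^T\phi_1)^2\le\tfrac12+C\sqrt M h^2 .
\end{equation}
This estimator thus needs $M\gtrsim h^{-4}$ in every dimension.

Next we consider the ordinary tapering estimator $\bar\Sigma:=T\circ M^{-1}\sum_mX_mX_m^T$. Subtracting the sample mean, as in \cite{GLR}, changes its law only by a scalar factor and the replacement of $M$ by $M-1$. Heuristically, the noise in $\bar\Sigma$ acts like the random potential of the Anderson Hamiltonian, whose spectrum in dimensions two and three has to be renormalized by a diverging shift \cite{Labbe}. In a heterogeneous medium this shift varies in space. The following example makes the effect rigorous.

Let $24H$ be the Dirichlet graph Laplacian on $\{1,\dots,n\}^3$, so that $0<H\le1/2$. Its smallest eigenvalue is $\nu\asymp n^{-2}$, and the next one is $(2+o(1))\nu$. Its first normalized eigenvector $\varphi$ satisfies $\varphi_x^2\le8n^{-3}$. We consider a field on two disjoint cubes, with an orthonormal basis and
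\[
\Sigma:=(I-H)\oplus\big((1-2\nu)I-\zeta H\big),\qquad\zeta:=(\log n)^{-4}.
\]
Its leading eigenfunction is $\phi_1=\varphi\oplus0$. Let $J=\{1\}$, and let $T$ retain the diagonal and the nearest neighbor entries within each cube. Then $\tau=7$ and $\beta=0$.

\begin{proposition}\label{prop:fail}
Let $n\to\infty$ and $n\log^{10}n\le M\le n^2$. Then $\E\|\wh\Pi-\Pi\|_F^2\to0$. In contrast, with probability tending to one, the leading eigenvector of $\bar\Sigma$ is orthogonal to $\phi_1$.
\end{proposition}
\begin{proof}
We have $\delta\asymp n^{-2}$. If $\lambda_j$ stems from the eigenvalue $\nu'$ of $H$ in either cube, then $g_j\gtrsim\zeta(n^{-2}+\nu')$. As in \eqref{eq:green}, we obtain $\eta\lesssim\zeta^{-2}n/M\le(\log n)^{-2}$. Theorem \ref{thm:main} gives the first claim.

Write $\bar\Sigma-\Sigma=E'\oplus E''$, and let $\xi$ be the largest modulus of an entry of this matrix. Bernstein's inequality and a union bound give $\E\xi\lesssim\sqrt{\log n/M}$. Entries whose index sets $\{x,y\}$ are mutually at least two steps apart are jointly independent, because the underlying Gaussian variables are uncorrelated.

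\emph{The first cube.} Let $s:=M^{-1}\log^3n$, $G:=(s+H)^{-1}$ and $v_x:=G^{1/2}e_x$. Integrating \eqref{eq:nash} with $d=3$ yields $\|v_x\|\lesssim1$. We have $G^{1/2}E'G^{1/2}=\sum_{\{x,y\}}E'_{xy}D_{xy}$, where the sum runs over $x\sim y$ and $D_{xy}:=v_xv_y^T+v_yv_x^T$, halved if $x=y$. Moreover,
\[
D_{xy}^2\le2\|v_y\|^2v_xv_x^T+2\|v_x\|^2v_yv_y^T,\qquad\text{so}\qquad\sum_{\{x,y\}}D_{xy}^2\le C\,G\le\frac Cs\,I .
\]
We split the sum into a bounded number of sums with independent centered terms. Symmetrization and \eqref{eq:rad} give
\[
\E\|G^{1/2}E'G^{1/2}\|\lesssim\sqrt{\frac{\log n}{s}}\ \E\xi\lesssim(\log n)^{-1/2}.
\]
With probability tending to one we thus have $E'\le s+H$. The first block of $\bar\Sigma$ then has no eigenvalue above $1+s$.

\emph{The second cube.} Let $u:=E''\varphi$. The entry $u_x$ is a centered average of $M$ independent copies of the product of $X(x)$ and $\sum_{y\sim x}\varphi_yX(y)$. The variance of a product of two centered jointly Gaussian variables is at least the product of their variances. Since $\Sigma\ge1/2$, we get $\E u_x^2\ge\varphi_x^2/(4M)$, and hence $\E\|u\|^2\ge1/(4M)$. Furthermore $\E u_x^4\lesssim M^{-2}n^{-6}$, and each $u_x$ is independent of all but a bounded number of the $u_y$. It follows that
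\[
\operatorname{Var}\|u\|^2\lesssim\frac1{M^2n^3}\qquad\text{and}\qquad\E(\varphi^Tu)^2\lesssim\frac1{Mn^3}\le\frac1{M^2n}.
\]
So with probability tending to one we have $\|u\|^2\ge1/(5M)$, $|\varphi^Tu|\le1/M$ and $\|E''\|\le7\xi\le\zeta$. The test vector $v:=\varphi+u/(2\zeta)$ then satisfies $\|v\|\le3/2$ and
\[
v^TE''v\ge-\frac1M+\frac{3\|u\|^2}{4\zeta},\qquad\zeta\,v^THv\le2\zeta\nu+\frac{\|u\|^2}{4\zeta}.
\]
As $\nu\lesssim1/M$, the second block of $\bar\Sigma$ has an eigenvalue of at least $1+cM^{-1}\log^4n$. This exceeds $1+s$ for large $n$, so the leading eigenvector of $\bar\Sigma$ is supported in the second cube.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
KL eigenfunctions can be recovered from discrete samples even if the sampling error is much larger than the spectral gap. With the weights \eqref{eq:w}, the error bound involves $N\delta^2$ in place of $\delta^2$. For fields with short correlation length in dimension $d\le3$ this saves a factor of order $Q$ in the number of samples, up to logarithms, and no estimator can save more.

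The estimator has the same sparsity pattern as the usual one, but it leads to a non-Hermitian eigenvalue problem. The proof of Theorem \ref{thm:main} uses the power sums of the weights only up to the logarithmic order $K$. One may therefore also split the samples into at least $K$ batches of equal size and apply the weights of that lower degree to the batch averages.

Our results concern the sampling error for a given discrete field, so the truncation error and the spatial discretization error have to be added. We have not determined whether the logarithms in Theorem \ref{thm:matern} can be removed, nor the minimax rate for $d\ge4$, nor that for $\mathcal F_\alpha(\delta_0,N_0)$ outside the range of Theorem \ref{thm:band}. Also, the constants in Theorem \ref{thm:matern} depend on the number of grid points per correlation length, and a version that is uniform in this number remains open.

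\begin{thebibliography}{99}
\bibitem{ACSW} O.~Al-Ghattas, J.~Chen, D.~Sanz-Alonso, and N.~Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109, 2024.
\bibitem{BCLQ} Z.~Bao, K.~M. Cheong, Y.~Li, and J.~Qiu. Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169, 2026.
\bibitem{BL} P.~J. Bickel and E.~Levina. Regularized estimation of large covariance matrices. \emph{Ann. Statist.}, 36:199--227, 2008.
\bibitem{CZZ} T.~T. Cai, C.-H. Zhang, and H.~H. Zhou. Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.}, 38:2118--2144, 2010.
\bibitem{CKS} E.~A. Carlen, S.~Kusuoka, and D.~W. Stroock. Upper bounds for symmetric Markov transition functions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:245--287, 1987.
\bibitem{CCF} Y.~Chen, C.~Cheng, and J.~Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.}, 49:435--458, 2021.
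\bibitem{CWC} C.~Cheng, Y.~Wei, and Y.~Chen. Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise. arXiv:2001.04620, 2020.
\bibitem{GLR} M.~Griebel, G.~Li, and C.~Rieger. On the numerical approximation of the Karhunen-Lo\`eve expansion for random fields with random discrete data. arXiv:2112.02526, 2021. See also arXiv:2412.00027.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KL} V.~Koltchinskii and K.~Lounici. Normal approximation and concentration of spectral projectors of sample covariance. \emph{Ann. Statist.}, 45:121--157, 2017.
\bibitem{Labbe} C.~Labb\'e. The continuous Anderson Hamiltonian in $d\le3$. \emph{J. Funct. Anal.}, 277:3187--3235, 2019.
\bibitem{LRL} F.~Lindgren, H.~Rue, and J.~Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. \emph{J. R. Stat. Soc. Ser. B}, 73:423--498, 2011.
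\bibitem{LWW} F.~Liu, K.~Wang, and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.
\bibitem{Stef} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.
\bibitem{Sz} G.~Szeg\H o. \"Uber eine Eigenschaft der Exponentialreihe. \emph{Sitzungsber. Berl. Math. Ges.}, 23:50--64, 1924.
\bibitem{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
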